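# A Sharp Bias Bound and the Worst-Case Size of Conformal Inference for Synthetic Controls under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much extrapolation the conformal test of Chernozhukov, Wüthrich and Zhu tolerates when the counterfactual is estimated by synthetic control. The model is correctly specified, the $J$ control series are fixed and arbitrary, the errors are Gaussian, and only the last of $T$ periods is treated. Our main tool is a sharp inequality: with $N(0,\sigma^2I)$ errors and any design, the least squares fit under $m$ correct linear inequalities has squared bias at most $m\sigma^2/(2\pi)$. Suppose that the treated period has leverage at most $h\to0$ and that $J=o(T)$. With independent errors, the worst-case size of the test is then $P(|N(0,1)+\sqrt{Jh/(2\pi)}|>z_{1-\alpha/2})+o(1)$. In a bounded design with equal leverages, the test over-rejects once $J$ is of order $\sqrt T$, although it is valid for all $J=o(T)$ without the nonnegativity constraints. Over all models that satisfy the original leverage condition, no test can improve the threshold $Jh\to0$ by more than a factor $\log^2J$. For bounded controls with $J\ge T^{1+\eta}$ and $\log J=o(T)$, a valid test with oracle power exists if and only if $h\sqrt{T\log J}\to0$.

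## 1 Introduction

We study inference on a policy effect when one treated unit and $J$ control units are observed for $T$ periods. Chernozhukov, Wüthrich and Zhu (2021, CWZ henceforth) estimate the counterfactual under the null hypothesis and compare the post-treatment residual with the other residuals. Their test is exact for exchangeable data. For non-stationary data, their guarantee requires the estimated counterfactual to be consistent both on average and in the post-treatment period.

Lemma 1 of CWZ verifies both requirements for the synthetic control (SC) estimator, and it allows $J$ to be much larger than $T$. Consistency in the post-treatment period rests on a condition listed in the proof. In our notation, the *leverage* $h$ of that period must satisfy $h\sqrt T\to0$, up to logarithmic factors. This is restrictive. With positive weights, affinely independent controls and a period of average leverage, we have $h=(J-1)/T$, so the condition requires $J\ll\sqrt T$.

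This paper asks whether the restriction comes from the proof, from the estimator, or from the inference problem itself. We work in a favorable setting, with correct specification, fixed controls, Gaussian errors and one post-treatment period. There are three main results.

**(i) A Sharp Bias Bound.** Consider least squares under $m$ linear inequalities that the true parameter satisfies. With $N(0,\sigma^2I)$ errors, the squared norm of the bias of the fitted values is at most $m\sigma^2/(2\pi)$. The bound holds for every design in every dimension, and the orthant attains it.

**(ii) The Worst-Case Size.** Let $h\to0$, $J/T\to0$ and $Jh\to\kappa$. With independent errors, the worst-case size of the SC conformal test converges to
$$P\left(\left|N(0,1)+\sqrt{\kappa/(2\pi)}\right|>z_{1-\alpha/2}\right).$$
In this regime the test is therefore uniformly valid if and only if $Jh\to0$. We give a finite sample version, and a version for stationary errors under a stronger notion of leverage.

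**(iii) Lower Bounds for All Tests.** Suppose that the errors are independent and that only the leverage condition of CWZ is assumed. For $J\le T$, no test can improve the threshold in (ii) by more than a factor $\log^2J$. For bounded controls with $J\ge T^{1+\eta}$ and $\log J=o(T)$, the exact condition for validity with oracle power is $h\sqrt{T\log J}\to0$. With this many controls, the condition of CWZ cannot be weakened beyond its logarithmic factor.

The distortion in (ii) is caused by constraints that are correct. Each nonnegativity constraint pushes the fit slightly in one direction, and these pushes can add up in the post-treatment period. Section 4 shows this in a bounded design in which one control reproduces the mean of the treated unit exactly.

**Related Literature.** The risk of least squares under convex constraints is well understood (Amelunxen et al., 2014; Chatterjee, 2014), and the optimal rate over the simplex changes at $J\asymp\sqrt T$ (Tsybakov, 2003). Risk bounds already show that $Jh\to0$ suffices for pointwise consistency. They do not separate bias from variance, and only the bias affects the limiting size. The squared norm of the mean projection onto a cone appears in Goldstein et al. (2017), in bounds on the variance of conic intrinsic volumes. We are not aware of an earlier sharp bound on it in terms of the number of constraints.

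In the SC literature, Li (2020) represents the limit law of the estimator for fixed $J$ as a projected Gaussian vector. Cattaneo et al. (2021) build prediction intervals that account for estimation of the weights. Ferman (2021) studies many controls under a factor model, and Ben-Michael et al. (2021) reduce bias by allowing negative weights. Spruk (2026) bounds post-treatment bias by a leverage term times the systematic pre-treatment misfit. We determine how much bias the constraints alone can create when there is no misspecification. Cattaneo et al. (2019) find a different bias, for two-step estimators, that also appears when the number of covariates reaches the square root of the sample size. Barber and Pananjady (2025) give sharp coverage bounds for split conformal prediction with stationary mixing data, whereas our controls are arbitrary.

Our lower bounds use the method of two mixtures, as in Lepski et al. (1999). The closest result is that of Cai and Guo (2017) on dense linear functionals in sparse regression. Here every parameter in both mixtures must also satisfy the leverage condition, which requires different constructions.

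**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $e_j$ for a coordinate vector, and $a_+=\max\{a,0\}$. The variable $N$ is standard normal, with density $\phi$ and distribution function $\Phi$. The level $\alpha\in(0,1)$ is fixed, $z=\Phi^{-1}(1-\alpha/2)$, and
$$G_\alpha(r)=P(|N+r|>z),\qquad G_\alpha(\infty)=1.$$

## 2 The Inference Problem

### 2.1 The Counterfactual Model

Let $Y\in\mathbb R^T$, $T\ge2$, contain the outcomes of the treated unit. The control outcomes form a $T\times J$ matrix $X$ with rows $X_t'$ and columns $x_j$. Only period $T$ is treated. This is the case that underlies the pointwise confidence intervals of CWZ.

**Assumption 1 (Counterfactual Model).** *The matrix $X$ is non-random, and*
$$Y=Xw+\theta e_T+u,\qquad w\in\mathcal W.$$
*The set $\mathcal W$ is a known polyhedron, defined by $m$ linear inequalities and any number of linear equalities.*

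For SC, $\mathcal W$ is the simplex $\{v\ge0:\sum_jv_j=1\}$ and $m=J$. Keeping only the adding-up constraint gives $m=0$. The constrained Lasso of CWZ uses a simplex on the $2J$ columns $\pm x_j$ and a free intercept, so $m=2J$.

**Assumption 2 (Errors).** *One of the following conditions holds.*

1. *The $u_t$ are iid $N(0,1)$.*
2. *The $u_t$ form a stationary Gaussian sequence with mean zero, variance one and $E(u_0u_k)=\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega$, where $\bar f=\operatorname{ess\,sup}f<\infty$.*

### 2.2 Hypothesis and $p$-Value

We test $H_0:\theta=0$; any other null value can be subtracted from $Y_T$. The procedure of CWZ computes
$$\hat w\in\arg\min_{v\in\mathcal W}\|Y-Xv\|,\qquad \hat u=Y-X\hat w,\qquad \hat p=\frac1T\sum_{t=1}^T\mathbf 1\{|\hat u_t|\ge|\hat u_T|\},$$
and rejects if $\hat p\le\alpha$. The fitted values are unique even when $\hat w$ is not. With one treated period, iid and moving block permutations both give this $p$-value.

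Our benchmark is the oracle test that knows $w$ and rejects when $|Y_T-X_T'w|>z$. Its power is $G_\alpha(\theta)$.

### 2.3 Leverage

The *restricted leverage* $h(X,w)$ is the smallest $h\ge0$ such that
$$\big(X_T'(v-w)\big)^2\le h\,\|X(v-w)\|^2\quad\text{for all }v\in\mathcal W.\tag{1}$$
Condition (6) in the proof of Lemma 1 of CWZ is (1) with $h=\ell_T/T$. Their condition (7) then reads
$$h\sqrt T\,[\log(T\vee J)]^{1/2+1/(2\tau)}\to0,\tag{2}$$
where $\tau$ is a mixing exponent that may be taken arbitrarily large for independent errors.

The *unrestricted leverage* $\bar h(X)$ is defined in the same way, with $v$ ranging over the affine hull of $\mathcal W$. It is the last diagonal entry of the orthogonal projection onto
$$V=\operatorname{span}\{X(v-w):v\in\mathcal W\},$$
and it can be computed from $X$. We have $h(X,w)\le\bar h(X)\le1$. The first inequality is an equality when $w$ is in the relative interior of $\mathcal W$. We write $d=\dim V$; for SC, $d\le J-1$.

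## 3 Theory

### 3.1 A Sharp Bias Bound

**Theorem 1 (Bias of Constrained Least Squares).** *Let Assumption 1 hold with $\theta=0$ and $u\sim N(0,\Sigma)$. Then*
$$\big\|E(X\hat w)-Xw\big\|^2\le\frac{m\,\|\Sigma\|}{2\pi}.$$
*Equality holds for $X=I_m$, $\mathcal W=[0,\infty)^m$, $w=0$ and $\Sigma=\sigma^2I_m$.*

A single sign constraint produces the bias $E(N_+)=1/\sqrt{2\pi}$. By Theorem 1, no interaction between $m$ constraints produces more bias than $m$ orthogonal ones.

The proof bounds the squared bias by $\sum_jE(\lambda_j)E(s_j)$, where $\lambda_j$ is the Lagrange multiplier of constraint $j$ and $s_j$ is its slack. Each product is then controlled by the following inequality.

**Lemma 1 (A Gaussian Product Inequality).** *Let $\zeta\sim N(0,I_n)$. Let $a,b:\mathbb R^n\to[0,\infty)$ be Borel functions with $a(x)b(y)\le\|x-y\|^2/4$ for all $x,y$. Then, with the convention $0\cdot\infty=0$,*
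$$E\,a(\zeta)\cdot E\,b(\zeta)\le\frac1{2\pi}.$$

**Remark 1 (Non-Gaussian Errors).** Suppose only that $u$ has mean zero and covariance $\Sigma$. Let $P_V$ be the projection onto $V$ and $\Delta=X(\hat w-w)$. The basic inequality $\|\Delta\|^2\le(P_Vu)'\Delta$ gives $E\|\Delta\|^2\le d\|\Sigma\|$. For SC with $\|\Sigma\|$ bounded, the conditions $Jh\to0$ and $J/T\to0$ therefore imply the consistency assumption of CWZ.

The basic inequality can also be written as $\|\Delta-P_Vu/2\|\le\|P_Vu\|/2$, which gives $\|E\Delta\|^2\le d\|\Sigma\|/4$. Independent random signs and the orthant attain this bound. The constant $1/(2\pi)$ thus does not extend to all error laws. ∎

### 3.2 Worst-Case Size under Independent Errors

**Theorem 2 (Worst-Case Size).** *Let Assumptions 1 and 2.1 hold with $\theta=0$, and let $0<h\le1$. There is a constant $C$, depending only on $\alpha$, with the following properties.*

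*(i) If $h(X,w)\le h$, then*
$$P(\hat p\le\alpha)\le G_\alpha\left(\sqrt{\frac{mh}{2\pi}}\right)+C\left(h+\frac{d+\log T}{T}\right)^{1/3}.$$

*(ii) For SC with $2\le J\le T$,*
$$\left|\sup_{(X,w):\,h(X,w)\le h}P(\hat p\le\alpha)-G_\alpha\left(\sqrt{\frac{Jh}{2\pi}}\right)\right|\le C\left(h+\frac{J+\log T}{T}\right)^{1/3}.$$
*The same holds when the supremum is restricted to $\bar h(X)\le h$.*

Rescaling $(Y,X)$ changes neither $\hat p$ nor the leverages, so the theorem holds for any error variance. It places no bound on the controls. When $J\ll\sqrt T$, the condition $Jh\to0$ is weaker than (2), and part (ii) shows that it cannot be weakened further.

**Remark 2 (Correcting the Level).** The quantity $J\bar h(X)$ is observable. Suppose that it converges to $\kappa<\infty$, with $\bar h(X)\to0$ and $J/T\to0$. Let $\alpha'$ solve $G_{\alpha'}(\sqrt{\kappa/(2\pi)})=\alpha$. Under Assumption 2.1, rejecting when $\hat p\le\alpha'$ has limiting size at most $\alpha$. By part (ii), no larger cutoff does so for all such designs. ∎

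### 3.3 Worst-Case Size under Serial Dependence

With dependent errors, the constant $1/(2\pi)$ is replaced by the peak of the spectral density. This result uses the unrestricted leverage.

**Theorem 3 (Worst-Case Size under Serial Dependence).** *Consider SC under Assumptions 1 and 2.2 with $\theta=0$ and $f$ fixed. Let $T\to\infty$, with $J\ge2$, $J/T\to0$, $0<h\to0$ and $Jh\to\kappa\in[0,\infty]$. Then*
$$\sup_{(X,w):\,\bar h(X)\le h}P(\hat p\le\alpha)\to G_\alpha\Big(\sqrt{\kappa\bar f}\Big).$$

For AR(1) errors with coefficient $\rho\ge0$, we have $2\pi\bar f=(1+\rho)/(1-\rho)$. Table 1 evaluates the limit at the two values of $\rho$ used in the simulation tables of CWZ.

**Table 1: Limiting Worst-Case Size (Nominal Level 10%)**

| $\kappa=\lim Jh$ | 0 | 1 | 4 | 16 | 64 |
|---|---|---|---|---|---|
| $\rho=0$ | 0.10 | 0.13 | 0.21 | 0.48 | 0.94 |
| $\rho=0.6$ | 0.10 | 0.21 | 0.48 | 0.94 | 1.00 |

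### 3.4 Lower Bounds for All Tests

If $\bar h(X)\to0$ and $J=o(T)$, Theorem 2(i) with $m=0$ shows that dropping the inequalities restores validity. Condition (1) is weaker because it involves only feasible directions at the true weights. We now show that under (1) alone there is little room for improvement.

A test is any measurable function $\psi(Y,X)\in[0,1]$. It may use knowledge of the error law. We write $E_{w,\theta}$ for expectation under Assumption 1.

**Theorem 4 (Undetectable Effects).** *Let $\mathcal W$ be the simplex and let Assumption 2.1 hold. Let $T\to\infty$, and let $J$, $h\in(0,1]$ and $\theta>0$ depend on $T$. Suppose that one of the following conditions holds.*

*(i) $J\to\infty$, $J\le T$ and $\theta^2\le c\,hJ/\log^2J$, where $c>0$ is a sufficiently small absolute constant.*

*(ii) $J\ge T^{1+\eta}$ for a fixed $\eta>0$, $\log J=o(T)$, $\theta\le2$ and $\theta^2\le c_\eta h\sqrt{T\log J}$, where $c_\eta>0$ is sufficiently small and depends only on $\eta$.*

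*Then there are designs $X$ such that, uniformly over all tests $\psi$,*
$$\inf_{w:\,h(X,w)\le h}E_{w,\theta}\,\psi\ \le\ \sup_{w:\,h(X,w)\le h}E_{w,0}\,\psi+o(1).$$
*In case (ii), all entries of $X$ lie in $[-1,1]$.*

In words, the worst-case power of any test against $\theta$ is asymptotically no larger than its size. In case (ii), the conformal test matches the bound.

**Corollary 1 (The Exact Condition with Many Controls).** *Let $\mathcal W$ be the simplex and let Assumption 2.1 hold. Let $J\ge T^{1+\eta}$ for a fixed $\eta>0$, $\log J=o(T)$ and $0<h\le1$. Consider all pairs $(X,w)$ with entries of $X$ in $[-1,1]$ and $h(X,w)\le h$. There are tests whose rejection probability converges to $G_\alpha(\theta)$, uniformly over these pairs for every fixed $\theta\in\mathbb R$, if and only if*
$$h\sqrt{T\log J}\to0.$$
*When this condition holds, the SC conformal test has the stated property.*

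We do not know whether the factor $\log^2J$ in Theorem 4(i) can be removed. The designs in that part are not uniformly bounded, and we do not determine the threshold over all tests for bounded designs with $J\le T^{1+o(1)}$.

## 4 An Example with Bounded Controls

Let $T$ be a power of two. Let $H_1,\dots,H_T\in\{\pm1\}^T$ be the columns of a Hadamard matrix whose last row consists of ones. Fix $L>0$ and, for $2\le J\le T$, set
$$x_j=LH_j\quad(j<J),\qquad x_J=0,\qquad w=e_J.\tag{3}$$
Control $J$ reproduces the mean of the treated unit. The other controls deviate from it by $\pm L$ in orthogonal patterns, and all of them lie above it in period $T$. Every period has the same unrestricted leverage, $(J-1)/T$. An arbitrary common trend can be added to all units without changing the residuals.

**Proposition 1 (Failure at $J\asymp\sqrt T$).** *In design (3), let Assumption 2.1 hold with $\theta=0$, and let $J/\sqrt T\to\gamma\in[0,\infty]$. For the SC conformal test,*
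$$P(\hat p\le\alpha)\to G_\alpha\left(\min\left\{L,\gamma/\sqrt{2\pi}\right\}\right).$$
*If only the adding-up constraint is imposed, then $\limsup P(\hat p\le\alpha)\le\alpha$ whenever $J=o(T)$.*

For example, take $L=3$ and $J\sim T^{2/3}$. The nominal 10% SC test then rejects a true null with probability tending to about 0.91, while the test that allows negative weights is asymptotically valid. This does not contradict CWZ, because the data are not stationary and condition (2) fails.

## Appendix: Proofs

### Additional Notation and Standard Facts

The set $K=\{X(v-w):v\in\mathcal W\}$ is a polyhedron that contains $0$ and spans $V$. Let $\Delta(x)$ be the Euclidean projection of $x\in\mathbb R^T$ onto $K$, let $\Delta_T(x)$ be its last coordinate, and let $R(x)=x-\Delta(x)$. Under the null, $X(\hat w-w)=\Delta(u)$ and $\hat u=R(u)$.

The variational characterization of the projection gives
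$$D(x,y):=R(x)'\big(\Delta(x)-\Delta(y)\big)\ge0\quad\text{for all }x,y.\tag{A.1}$$
Taking $y=0$ yields
$$\|\Delta(x)\|^2\le x'\Delta(x)=(P_Vx)'\Delta(x),\qquad\text{so}\qquad\|\Delta(x)\|\le\|P_Vx\|.\tag{A.2}$$
Adding $D(x,y)$ and $D(y,x)$ yields
$$\|\Delta(x)-\Delta(y)\|^2\le(x-y)'\big(\Delta(x)-\Delta(y)\big).\tag{A.3}$$
In particular, $\Delta$ is 1-Lipschitz. We also use the following known results.

- **(F1) Gaussian isoperimetry** (Sudakov and Tsirelson; Borell, 1975). If a Borel set has standard Gaussian measure at least $\Phi(s)$, then for every $\rho>0$ its open $\rho$-neighborhood has measure at least $\Phi(s+\rho)$.
- **(F2) Prékopa–Leindler inequality** (Prékopa, 1971). If nonnegative measurable functions on $\mathbb R$ satisfy $g_3((s+t)/2)\ge\sqrt{g_1(s)g_2(t)}$ for all $s,t$, then $\int g_3\ge(\int g_1\int g_2)^{1/2}$.
- **(F3) Gaussian Poincaré inequality.** If $u\sim N(0,\Sigma)$ and $g$ is $\ell$-Lipschitz, then $\operatorname{Var}g(u)\le\ell^2\|\Sigma\|$.
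- **(F4) Chi-square tail** (Laurent and Massart, 2000). For $x>0$, $P(\chi^2_d>2d+3x)\le e^{-x}$.
- **(F5) Szegő's theorem** (Grenander and Szegő, 1958). Under Assumption 2.2, the eigenvalues of the covariance matrix of $(u_1,\dots,u_n)$ are at most $2\pi\bar f$. Their empirical distribution converges weakly to the law of $2\pi f(\omega)$, with $\omega$ uniform on $[-\pi,\pi]$.
- **(F6) Hoffman's bound** (Hoffman, 1952). If $S$ is a polyhedron and $Q=\{v\in S:Av=a\}$ is nonempty, there is $C_Q<\infty$ such that $\operatorname{dist}(v,Q)\le C_Q\|Av-a\|$ for all $v\in S$.

### A.1 Proof of Lemma 1

Isoperimetry reduces the problem to one dimension. We then apply the Prékopa–Leindler inequality, in the spirit of Maurey (1991).

For $s\in\mathbb R$, define
$$a^*(s)=\sup\{c\ge0:P(a(\zeta)\ge c)\ge\Phi(-s)\},$$
and define $b^*$ in the same way. These functions are finite and nondecreasing. The map $c\mapsto P(a(\zeta)\ge c)$ is nonincreasing and left-continuous, so $a^*(s)\ge c$ holds exactly when $P(a(\zeta)\ge c)\ge\Phi(-s)$. It follows that $a^*(N)$ has the law of $a(\zeta)$, and that $\{a\ge a^*(s)\}$ has Gaussian measure at least $\Phi(-s)$. The same statements hold for $b$.

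Fix $s,t$ and put $\rho=2\sqrt{a^*(s)b^*(t)}$. By hypothesis, the sets $\{a\ge a^*(s)\}$ and $\{b\ge b^*(t)\}$ are at distance at least $\rho$. If $\rho>0$, the open $\rho$-neighborhood of the first set misses the second. Then (F1) gives $\Phi(\rho-s)\le1-\Phi(-t)=\Phi(t)$, that is, $\rho\le s+t$. In all cases,
$$\sqrt{a^*(s)b^*(t)}\le\big((s+t)/2\big)_+.$$
We also have $\sqrt{\phi(s)\phi(t)}\le\phi((s+t)/2)$. Applying (F2) with $g_1=a^*\phi$, $g_2=b^*\phi$ and $g_3(x)=x_+\phi(x)$ gives
$$\sqrt{E\,a(\zeta)\cdot E\,b(\zeta)}\le\int_0^\infty x\phi(x)\,dx=\frac1{\sqrt{2\pi}}.\qquad∎$$

### A.2 Proof of Theorem 1

We may assume $\Sigma\ne0$. Write $\mathcal W=\{v:n_j'v\le c_j\ (j\le m),\ Fv=g\}$.

**Step 1: factorize $D$.** This step uses the factorization of slacks by linear programming duality, as in Yannakakis (1991). For each $x$, the problem $\min_{v\in\mathcal W}\frac12\|x-X(v-w)\|^2$ has a solution $v(x)$. Since the constraints are linear, there are multipliers $\lambda_j(x)\ge0$ and $\mu(x)$ with
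$$X'R(x)=\sum_{j=1}^m\lambda_j(x)n_j+F'\mu(x),\qquad\lambda_j(x)s_j(x)=0,$$
where $s_j(x)=c_j-n_j'v(x)\ge0$. The tuples $(x,v,\lambda,\mu)$ that satisfy these conditions form a closed set, so $v,\lambda,\mu$ can be chosen as Borel functions of $x$.

We have $\Delta(x)-\Delta(y)=X(v(x)-v(y))$ and $Fv(x)=Fv(y)$. Therefore
$$D(x,y)=\sum_j\lambda_j(x)\big(s_j(y)-s_j(x)\big)=\sum_{j=1}^m\lambda_j(x)s_j(y).\tag{A.4}$$

**Step 2: bound each term.** All terms in (A.4) are nonnegative, and $D(y,x)\ge0$. Hence
$$\lambda_j(x)s_j(y)\le D(x,y)+D(y,x)=\big(R(x)-R(y)\big)'\big(\Delta(x)-\Delta(y)\big)\le\frac{\|x-y\|^2}{4},$$
where the last step uses $p'q\le\|p+q\|^2/4$. Apply Lemma 1 with $a(\zeta)=\lambda_j(\Sigma^{1/2}\zeta)/\|\Sigma\|$ and $b(\zeta)=s_j(\Sigma^{1/2}\zeta)$. This gives
$$E\lambda_j(u)\cdot Es_j(u)\le\|\Sigma\|/(2\pi).$$

**Step 3: take expectations.** Let $\tilde u$ be an independent copy of $u$. By (A.4), Tonelli's theorem and Step 2, $ED(u,\tilde u)\le m\|\Sigma\|/(2\pi)$. On the other hand, $ER(u)=-E\Delta(u)$, so
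$$ED(u,\tilde u)=E\big[R(u)'\Delta(u)\big]+\|E\Delta(u)\|^2\ge\|E\Delta(u)\|^2,$$
by (A.1) with $y=0$. This proves the bound.

In the stated example, $\Delta(u)$ has coordinates $(u_j)_+$, each with mean $\sigma/\sqrt{2\pi}$, so equality holds. ∎

### A.3 Proof of Theorem 2

We first compare the permutation critical value with $z$. Put $c=\phi(z+1)$ and $\varepsilon_0=\min\{1,z/3\}$.

**Lemma A.1.** *Let $0<\varepsilon\le\varepsilon_0$ and $\hat u=u-v$, where $v$ is any random vector. Let $\mathcal E$ be the event that $\|v\|^2\le c\varepsilon^3T$ and*
$$\frac1T\#\{t:|u_t|\ge z-\varepsilon\}>\alpha+c\varepsilon,\qquad\frac1T\#\{t:|u_t|\ge z+\varepsilon\}\le\alpha-c\varepsilon.\tag{A.5}$$
*On $\mathcal E$, the test accepts if $|\hat u_T|\le z-2\varepsilon$ and rejects if $|\hat u_T|\ge z+2\varepsilon$. The probability that (A.5) fails is at most $1/(2c^2\varepsilon^2T)$ under Assumption 2.1. It is $o(1)$ for fixed $\varepsilon$ under Assumption 2.2.*

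*Proof.* On $\mathcal E$, at most $c\varepsilon T$ indices have $|v_t|>\varepsilon$. If $|\hat u_T|\le z-2\varepsilon$, every other index with $|u_t|\ge z-\varepsilon$ has $|\hat u_t|\ge|\hat u_T|$, so $\hat p>\alpha$. If $|\hat u_T|\ge z+2\varepsilon$, every other index with $|\hat u_t|\ge|\hat u_T|$ has $|u_t|\ge z+\varepsilon$, so $\hat p\le\alpha$.

The two frequencies in (A.5) have means at least $\alpha+2c\varepsilon$ and at most $\alpha-2c\varepsilon$, respectively. Chebyshev's inequality gives the claim under Assumption 2.1. A stationary Gaussian sequence with a spectral density is ergodic, which gives the claim under Assumption 2.2. ∎

Now let $\delta=h+(d+\log T)/T$ and $\varepsilon=(3\delta/c)^{1/3}$. We may assume $\varepsilon\le\varepsilon_0$, since otherwise the bounds hold for a large enough $C$. Note that $h\le\varepsilon^3$. Below, $C$ depends only on $\alpha$ and may change from line to line.

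We apply Lemma A.1 with $v=\Delta(u)$. By (A.2), $\|\Delta(u)\|^2$ is bounded by a $\chi^2_d$ variable, and $c\varepsilon^3T\ge3d+3\log T$. By (F4),
$$P(\mathcal E^c)\le\frac1T+\frac1{2c^2\varepsilon^2T}\le C\varepsilon.\tag{A.6}$$

**Step 1: bound the post-treatment error.** Put $r=\sqrt{mh/(2\pi)}$. Let $\mathcal A=\{\Delta_T(u)>r+\varepsilon\}$, and suppose that $p=P(\mathcal A)>0$. The conditional mean $\bar\Delta=E[\Delta(u)\mid\mathcal A]$ lies in $K$, because $K$ is closed and convex.

For every unit vector $a$, (F3) gives $\operatorname{Var}(a'\Delta(u))\le1$. The Cauchy–Schwarz inequality then gives $\|\bar\Delta-E\Delta(u)\|\le p^{-1/2}$. By (1) and Theorem 1,
$$r+\varepsilon\le\bar\Delta_T\le\sqrt h\,\|\bar\Delta\|\le r+\sqrt{h/p}.$$
Thus $p\le h/\varepsilon^2\le\varepsilon$. The lower tail is treated in the same way, so
$$P\big(|\Delta_T(u)|>r+\varepsilon\big)\le2\varepsilon.\tag{A.7}$$

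**Step 2: prove (i).** Fix $u_1,\dots,u_{T-1}$ and regard $\Delta_T$ as a function of $y=u_T$. By (A.3), this function is nondecreasing and 1-Lipschitz. So is its truncation $\tau(y)$ to $[-r,r]$. Therefore $y-\tau(y)$ is 1-Lipschitz and vanishes at some $y_0\in[-r,r]$, which gives $|y-\tau(y)|\le|y-y_0|$.

The error $u_T$ is independent of the earlier errors, and $P(|N-y_0|>x)$ is nondecreasing in $|y_0|$. Hence
$$P\big(|u_T-\tau(u_T)|>z-3\varepsilon\big)\le P(|N+r|>z-3\varepsilon)\le G_\alpha(r)+3\varepsilon.$$
Outside the event in (A.7), $|\hat u_T|\le|u_T-\tau(u_T)|+\varepsilon$. Lemma A.1 and (A.6) now give $P(\hat p\le\alpha)\le G_\alpha(r)+C\varepsilon$.

**Step 3: prove (ii).** The upper bound is (i) with $m=J$. For the lower bound, let $d=J-1$. Take orthonormal vectors $g_1,\dots,g_d\in\mathbb R^T$ whose last coordinates are zero, put $\bar g=d^{-1/2}\sum_jg_j$, and define
$$\xi_j=g_j+d^{-1/2}\left[\big(\sqrt{1-h}-1\big)\bar g+\sqrt h\,e_T\right].\tag{A.8}$$
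The $\xi_j$ are the images of the $g_j$ under a rotation of the plane spanned by $\bar g$ and $e_T$. They are therefore orthonormal, and each has last coordinate $\sqrt{h/d}$.

Set $x_j=\Lambda\xi_j$ for $j\le d$, with $\Lambda=Td$. Set $x_J=0$ and $w=e_J$. Then $\bar h(X)=h$ and
$$K=\Big\{\sum_ja_j\xi_j:a\ge0,\ \sum_ja_j\le\Lambda\Big\}.$$
By Markov's inequality, $\sum_j(\xi_j'u)_+\le\Lambda$ with probability at least $1-1/T$. On that event, $\Delta(u)=\sum_j(\xi_j'u)_+\xi_j$, and $\Delta_T(u)$ equals
$$U=\sqrt{h/d}\,\sum_{j=1}^d(\xi_j'u)_+.\tag{A.9}$$
The mean of $U$ is $\sqrt{dh/(2\pi)}$, which is within $\sqrt h\le\varepsilon$ of $r=\sqrt{Jh/(2\pi)}$. Its variance is at most $h$. Chebyshev's inequality gives $P(|\Delta_T(u)-r|>2\varepsilon)\le\varepsilon+1/T$. By Lemma A.1 and (A.6),
$$P(\hat p\le\alpha)\ge P(|u_T-r|\ge z+4\varepsilon)-C\varepsilon\ge G_\alpha(r)-C\varepsilon.\qquad∎$$

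### A.4 Proof of Theorem 3

Fix $0<\varepsilon\le\varepsilon_0$. By (A.2) and (F5), $E\|\Delta(u)\|^2\le2\pi\bar fJ=o(T)$. The event $\mathcal E$ of Lemma A.1 therefore has probability tending to one, uniformly over designs.

**Step 1: upper bound.** The differences $\Delta(x)-\Delta(y)$ lie in $V$. Hence $\bar h(X)\le h$ implies that $\Delta_T$ is $\sqrt h$-Lipschitz, and (F3) gives $\operatorname{Var}\Delta_T(u)\le2\pi\bar fh\to0$. By Theorem 1,
$$|E\Delta_T(u)|\le\sqrt h\,\|E\Delta(u)\|\le\sqrt{Jh\bar f}.$$
Lemma A.1 then gives, uniformly over designs,
$$P(\hat p\le\alpha)\le P\big(|u_T-E\Delta_T(u)|>z-3\varepsilon\big)+o(1)\le G_\alpha\Big(\sqrt{Jh\bar f}\Big)+3\varepsilon+o(1).$$

**Step 2: lower bound.** Use the design from Step 3 of Section A.3. Take $g_1,\dots,g_d$ to be the leading eigenvectors of the covariance matrix of $(u_1,\dots,u_{T-1})$, each padded with a zero. Since $d=o(T)$, (F5) gives $\operatorname{Var}(g_j'u)\to2\pi\bar f$ uniformly in $j\le d$.

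By (A.8), $\|\xi_j-g_j\|^2\le2h\to0$. Hence $E(\xi_j'u)_+\to\sqrt{\bar f}$ uniformly in $j$, and the variable $U$ in (A.9) satisfies $EU\to\sqrt{\kappa\bar f}$. As $U$ is a $\sqrt h$-Lipschitz function of $u$, its variance tends to zero. Moreover, $P(\Delta_T(u)\ne U)=O(1/T)$. Lemma A.1 gives
$$\liminf P(\hat p\le\alpha)\ge G_\alpha\Big(\sqrt{\kappa\bar f}\Big)-3\varepsilon.$$
Letting $\varepsilon\to0$ in both steps completes the proof. ∎

### A.5 Proof of Theorem 4

**Step 1: reduce to two mixtures.** We construct a design and two priors $\pi_+,\pi_-$ on $\{w:h(X,w)\le h\}$ such that $X_T'w=\pm\theta/2$ under $\pi_\pm$. Compare the null with $w\sim\pi_+$ to the effect $\theta$ with $w\sim\pi_-$. In both cases $Y_T\sim N(\theta/2,1)$, independently of the earlier outcomes. It therefore suffices to show that the two mixture laws of $(Y_1,\dots,Y_{T-1})$ are at total variation distance $o(1)$.

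Let $\nu_b=\frac12N(b,1)+\frac12N(-b,1)$. The law $N(\pm b,1)$ has density $1\pm\tanh(by)$ with respect to $\nu_b$. Since $\tanh^2x\le x\tanh x$,
$$\int\tanh^2(by)\,d\nu_b(y)\le e^{-b^2/2}\int by\sinh(by)\,\phi(y)\,dy=b^2.\tag{A.10}$$

In both constructions, the informative part of the data consists of $n$ iid blocks in $\mathbb R^k$, with law $P_\pm$ under $\pi_\pm$. The remaining coordinates are independent of these blocks and have the same law under both priors. The quantity $1+\chi^2$ is multiplicative over products, and total variation is at most $\sqrt{\chi^2}/2$. It is thus enough to verify
$$n\,\chi^2\big(P_\pm\,\|\,\nu_b^{\otimes k}\big)\to0.\tag{A.11}$$
If a construction uses fewer than $J$ controls, we add duplicates of existing ones. This changes neither $K$ nor the leverage.

**Step 2: the construction for (i).** We hide the sign of $X_T'w$ in parities. They are represented by the flow formulation of the parity polytope (Carr and Konjevod, 2005).

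*The weights.* Let $k=\lceil\log_2J\rceil$ and $n=\lfloor J/(4k)\rfloor$. Index $4nk$ controls by $(i,l,s,s')$, with $i\le n$, $l\le k$ and $s,s'\in\{\pm1\}$. For a weight vector $v$, write $y=nk\,v$. Let $Q$ be the subset of the simplex on which, for all $i$, $l<k$ and $s$,
$$\sum_{s'}y_{i,1,s,s'}=\mathbf 1\{s=1\},\qquad\sum_{s'}y_{i,l,s',s}=\sum_{s'}y_{i,l+1,s,s'}.$$
Write these $2nk$ equations as $Av=a$. For $v\in Q$ and each $i$, there is a Markov chain of signs $S_{i0}=1,S_{i1},\dots,S_{ik}$ with $P(S_{i,l-1}=s,S_{il}=s')=y_{i,l,s,s'}$.

Define a matrix $B$ with $nk$ rows and the vector $X_T$ by
$$(Bv)_{il}=\frac12\sum_{s,s'}ss'\,y_{i,l,s,s'},\qquad X_T'v=\frac{\theta}{2n}\sum_{i}\sum_{s,s'}s'\,y_{i,k,s,s'}.$$
On $Q$, these equal $\frac12E(S_{i,l-1}S_{il})$ and $\frac{\theta}{2n}\sum_iE(S_{ik})$.

*The priors.* Under $\pi_\pm$, draw $p_1,\dots,p_n$ independently and uniformly from the vectors in $\{\pm1\}^k$ whose entries have product $\pm1$. Let $w\in Q$ correspond to the deterministic paths $S_{il}=p_{i1}\cdots p_{il}$. Then $(Bw)_{il}=p_{il}/2$ and $X_T'w=\pm\theta/2$.

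*The leverage.* Fix such a $w$ and let $v\in Q$. Let $q_i$ be the probability that chain $i$ of $v$ ends at the sign opposite to that of $w$. Then $|X_T'(v-w)|=\theta\sum_iq_i/n$. A path that ends at the opposite sign has $S_{i,l-1}S_{il}\ne p_{il}$ for some $l$. Therefore
$$\sum_iq_i\le\sum_{i,l}P(S_{i,l-1}S_{il}\ne p_{il})=\sum_{i,l}p_{il}\big(B(w-v)\big)_{il}\le\sqrt{nk}\,\|B(v-w)\|.$$
It follows that $|X_T'(v-w)|\le\theta\sqrt{k/n}\,\|B(v-w)\|$ for all $v\in Q$.

By (F6), any $v$ in the simplex is within $C_Q\|A(v-w)\|$ of a point of $Q$. With $\Lambda=C_Q\big(\|B\|+\|X_T\|\sqrt{n/k}/\theta\big)$, which does not depend on $w$, the triangle inequality gives
$$|X_T'(v-w)|\le\theta\sqrt{k/n}\,\big(\|B(v-w)\|+\Lambda\|A(v-w)\|\big).$$
Let the pre-treatment rows of $X$ be the rows of $B$, the rows of $\Lambda A$, and rows of zeros. This is possible for large $T$ because $3nk\le3J/4\le T-1$. Then $h(X,w)\le2\theta^2k/n$. Since $k/n=O(\log^2J/J)$, this is at most $h$ when $c$ is small enough.

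*The mixtures.* The outcomes in the rows $\Lambda A$ have mean $\Lambda a$ under both priors. The outcomes in the rows $B$ form $n$ iid blocks. With $b=1/2$, the density of $P_\pm$ with respect to $\nu_b^{\otimes k}$ is the average of $\prod_l(1+p_l\tanh(by_l))$ over sign vectors with product $\pm1$. This average equals $1\pm\prod_l\tanh(by_l)$. By (A.10), the $\chi^2$ divergence is at most $4^{-k}\le J^{-2}$, and (A.11) follows.

**Step 3: the construction for (ii).** Let $\beta=\eta/(2+2\eta)$, so that $J/T\ge J^{2\beta}$. Let $n$ be the smallest power of two that is at least $\sqrt{T/(\beta\log J)}$. Put $k=\lfloor(T-1)/n\rfloor$, $M=\lfloor J/(2n)\rfloor$ and $b=n^{-1/2}$. For large $T$,
$$n^2\le T,\qquad k/n\le\beta\log J,\qquad k\ge\tfrac13\sqrt{\beta T\log J},\qquad M\ge J/(4n).$$

*Two codebooks.* We use the random coding argument known as soft covering (Wyner, 1975). Draw $p^\pm_1,\dots,p^\pm_M$ independently and uniformly from $\{\pm1\}^k$, and let $P_\pm=M^{-1}\sum_aN(bp_a^\pm,I_k)$. Over this draw, the density of $P_\pm$ with respect to $\nu_b^{\otimes k}$ is, at each point, an average of $M$ iid terms with mean one. By (A.10),
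$$E\,\chi^2\big(P_\pm\,\|\,\nu_b^{\otimes k}\big)\le\frac{(1+b^2)^k}{M}\le\frac{e^{k/n}}{M}\le\frac{J^\beta}{M}.$$
Each divergence therefore exceeds $3J^\beta/M$ with probability at most $1/3$.

By Hoeffding's inequality, the probability that $(p_a^+)'p_{a'}^->k/2$ for some $a,a'$ is at most $M^2e^{-k/8}$. This tends to zero because $k/\log J\to\infty$. We can thus fix codebooks for which both divergences are at most $3J^\beta/M$ and all these inner products are at most $k/2$. Then
$$n\,\chi^2\big(P_\pm\,\|\,\nu_b^{\otimes k}\big)\le12\,TJ^{\beta-1}\le12J^{-\beta}\to0.$$

*The design and the priors.* Let $H_1,\dots,H_n$ be the columns of an $n\times n$ Hadamard matrix. Control $(i,\pm,a)$ has the pre-treatment path $H_i\otimes p_a^\pm$, padded with zeros, and the last entry $\pm\theta/2$. All entries lie in $[-1,1]$.

Under $\pi_\pm$, draw $a_1,\dots,a_n$ independently and uniformly, and put weight $1/n$ on each control $(i,\pm,a_i)$. Then $X_T'w=\pm\theta/2$. In the orthonormal coordinates $n^{-1/2}H_i\otimes e_l$, block $i$ of the pre-treatment outcomes has mean $bp^\pm_{a_i}$. The blocks are therefore iid with law $P_\pm$, and (A.11) holds.

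*The leverage.* Fix $w$ in the support of $\pi_+$; the other case is symmetric. Let $g=\sum_iH_i\otimes p^+_{a_i}$, padded with zeros, so that $\|g\|=n\sqrt k$. Its inner product with a control equals $nk$ on the support of $w$. It is at most $nk$ for every control, and at most $nk/2$ for every control with sign $-$.

If $v$ puts total weight $q$ on the controls with sign $-$, then $g'X(w-v)\ge qnk/2$. Hence $\|X(v-w)\|\ge q\sqrt k/2$, while $|X_T'(v-w)|=\theta q$. This gives $h(X,w)\le4\theta^2/k$, which is at most $h$ for $c_\eta=\sqrt\beta/12$. ∎

### A.6 Proof of Corollary 1

Suppose first that $h\sqrt{T\log J}\to0$. By (A.2) and the Gaussian maximal inequality,
$$E\|\Delta(u)\|^2\le2E\max_j|x_j'u|\le2\sqrt{2T\log(2J)}.$$
Under the effect $\theta$, the estimation error is $\Delta(u+\theta e_T)$, whose norm is at most $\|\Delta(u)\|+|\theta|$. Its squared norm is thus $O_P(\sqrt{T\log J})=o_P(T)$. By (1), its last coordinate is $o_P(1)$. Both statements hold uniformly over the class, and they give $\hat u_T=u_T+\theta+o_P(1)$. Lemma A.1 with $v=\Delta(u+\theta e_T)-\theta e_T$ shows that the rejection probability converges uniformly to $G_\alpha(\theta)$.

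Otherwise, $h\sqrt{T\log J}$ is bounded away from zero along a subsequence. Along it, Theorem 4(ii) applies with some fixed $\theta>0$. A test with the stated property would then satisfy $G_\alpha(\theta)\le G_\alpha(0)$, which is false. ∎

### A.7 Proof of Proposition 1

Design (3) has the form used in Step 3 of Section A.3, with $d=J-1$, $\xi_j=H_j/\sqrt T$, $h=d/T$ and $\Lambda=L\sqrt T$.

If $\sum_j(\xi_j'u)_+\le\Lambda$, then $\Delta_T(u)=U$, with $U$ as in (A.9). Otherwise the constraint $\sum_ja_j\le\Lambda$ binds, since a solution at which it is slack would also be the projection onto the orthant. In that case $\Delta_T(u)=L$. Thus $\Delta_T(u)=\min\{L,U\}$.

We have $EU=d/\sqrt{2\pi T}$ and $\operatorname{Var}U\le d/T\le1$. If $\gamma<\infty$, the variance tends to zero. If $\gamma=\infty$, the mean diverges. In both cases, $\Delta_T(u)\to\min\{L,\gamma/\sqrt{2\pi}\}$ in probability.

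By (A.2), $\|\Delta(u)\|^2\le\Lambda\max_j|\xi_j'u|=O_P(\sqrt{T\log T})=o_P(T)$. Lemma A.1 now gives the first claim. The second is Theorem 2(i) with $m=0$ and $h=d/T$. ∎
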